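\documentclass[12pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem*{theorem*}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\def\R{\mathbb{R}}
\def\Z{\mathbb{Z}}
\def\E{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\cA{\mathcal{A}}
\def\cB{\mathcal{B}}
\def\cF{\mathcal{F}}
\def\cT{\mathcal{T}}
\def\cX{\mathcal{X}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}

\title[Recovering a hidden Gibbs orbit]{The sharp modulus of continuity for recovering a hidden Gibbs orbit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A typical orbit of a Gibbs measure on a mixing shift of finite type is observed through a continuous function $\varphi$, in Gaussian noise of standard deviation $\sigma$. When $\varphi$ is H\"older continuous, it is known that the orbit cannot be recovered. We determine exactly how regular $\varphi$ can be if recovery is possible. Writing $\var_n(\varphi)$ for the $n$th variation, we show that the least possible value of $\limsup_n \sqrt n\,\var_n(\varphi)$ is $4\sqrt2\,\sigma$. This value is attained, and it depends neither on the shift nor on the Gibbs measure. We also find the sharp mean-square threshold for arbitrary square-integrable $\varphi$. It follows that the full Gibbs posterior of McGoff, Mukherjee and Nobel can concentrate around the hidden orbit, and that their rate function can undergo a phase transition at an explicit noise level.
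\end{abstract}

\maketitle

\section{Introduction}

McGoff, Mukherjee and Nobel \cite{MMN} construct a Gibbs posterior distribution on pairs $(\theta,x)$, where $\theta$ indexes a Gibbs measure and $x$ is a hidden point of a shift of finite type. Their concentration theorems concern $\theta$. They set aside inference about $x$ because of negative results of Lalley and Nobel \cite{Lalley,LalleyNobel}. Those results require a change in one hidden symbol to have a summable effect on the signal, whereas the framework of \cite{MMN} allows any continuous observation function. We therefore ask whether the posterior can find the hidden orbit after all, and if so, how regular the observation function can be. For Gaussian noise we answer both questions, with the exact constant.

\subsection{Model families}

Throughout, $\cA$ is a finite set of integers, $\cX\subset\cA^{\Z}$ is a mixing shift of finite type (SFT) with more than one point, and $(Sx)_k=x_{k+1}$. We write $x_a^b=x_a\cdots x_b$, and $[x_a^b]$ for the corresponding cylinder.

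As in \cite{MMN}, a \emph{regular family} is a continuous map $\theta\mapsto f_\theta$ from a compact metric space $\Theta$ into a space of H\"older functions on $\cX$ with a fixed exponent. The associated invariant Gibbs measures $\mu_\theta$ satisfy
\begin{equation}\label{Eqn:Gibbs}
K^{-1}\le \frac{\mu_\theta([x_0^{n-1}])}{\exp\bigl(-n\mathcal P(f_\theta)+\sum_{k=0}^{n-1}f_\theta(S^kx)\bigr)}\le K
\end{equation}
for all $\theta$, $x$ and $n$, where $\mathcal P$ is the pressure; see \cite{Bowen,MMN}. A single Gibbs measure $\mu$ with H\"older potential corresponds to a one-point space $\Theta$.

\subsection{Observed system}

Let $X$ have law $\mu$, let $\varphi\in L^2(\mu)$ be real valued, and let $\sigma>0$. The observations are
\begin{equation*}
Y_k=\varphi(S^kX)+\sigma\xi_k,\qquad k\in\Z,
\end{equation*}
where the $\xi_k$ are independent standard Gaussian variables, independent of $X$.

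We measure the regularity of $\varphi$ in two ways. If $\varphi$ is continuous, let
\begin{equation*}
\var_n(\varphi)=\sup\bigl\{|\varphi(x)-\varphi(x')| : x_k=x'_k\text{ for }|k|<n\bigr\}.
\end{equation*}
In general, let $\cF_n$ be generated by the coordinates $x_k$ with $|k|<n$, so that $\cF_0$ is trivial. Put $\varphi_n=\E_\mu[\varphi\mid\cF_n]$ and $w_n=\|\varphi-\varphi_n\|_{L^2(\mu)}$.

\begin{definition}
The \emph{roughness} and the \emph{mean-square roughness} of $\varphi$ are
\begin{equation*}
\rho(\varphi)=\limsup_n\sqrt n\,\var_n(\varphi),\qquad
\kappa(\varphi)=\liminf_N\frac1{\log N}\sum_{n=1}^N w_n^2 .
\end{equation*}
\end{definition}

\subsection{Inference}

We say that $\varphi$ \emph{determines the orbit at noise level $\sigma$} if $X$ is almost surely equal to a measurable function of $Y=(Y_k)_{k\in\Z}$. The law of $(X,Y)$ is a joining of the hidden and observed systems. Its fiber entropy over the observed system is
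\begin{equation*}
h(X\mid Y)=\lim_n\frac1n H(X_0^{n-1}\mid Y),
\end{equation*}
which vanishes if $\varphi$ determines the orbit. For finite samples we count errors by $d_n(x,x')=|\{0\le k<n: x_k\ne x'_k\}|$.

Now let $\varphi$ be continuous, and let $\pi_0$ be a fully supported prior on the parameter space of a regular family. The loss $\ell(\theta,x,y)=(y_0-\varphi(x))^2/(2\sigma^2)$ satisfies the standing assumptions of \cite{MMN}. The \emph{full posterior} is the probability measure on $\Theta\times\cX$ given by
\begin{equation*}
dP_n(\theta,x\mid y)\ \propto\ \exp\Bigl(-\frac1{2\sigma^2}\sum_{k=0}^{n-1}\bigl(y_k-\varphi(S^kx)\bigr)^2\Bigr)\,d\mu_\theta(x)\,d\pi_0(\theta).
\end{equation*}
We write $\PP_\theta$ and $\E_\theta$ when $X$ has law $\mu_\theta$.

\subsection{Main results}

\begin{theorem}\label{Thm:Main}
Let $\mu$ be any Gibbs measure with H\"older potential on $\cX$, and let $\sigma>0$. Among continuous functions that determine the orbit at noise level $\sigma$,
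\begin{equation*}
\min\rho(\varphi)=4\sqrt2\,\sigma .
\end{equation*}
Among functions in $L^2(\mu)$ that do so, $\min\kappa(\varphi)=2\sigma^2$.
\end{theorem}

Theorem \ref{Thm:Main} is the combination of the next two results. The first shows that below the threshold a positive amount of entropy per symbol remains hidden.

\begin{theorem}\label{Thm:Lower}
Suppose that $\varphi\in L^2(\mu)$ and $\kappa(\varphi)<2\sigma^2$. This holds in particular if $\varphi$ is continuous and $\rho(\varphi)<4\sqrt2\,\sigma$. Then $h(X\mid Y)>0$. Moreover, there is $c>0$ such that $\E\, d_n(\hat X,X)\ge cn$ for every $n$ and every estimator $\hat X$ based on $Y$, randomized or not.
\end{theorem}

The second shows that at the threshold itself the number of errors can be polylogarithmic, even if the parameter is unknown.

\begin{theorem}\label{Thm:Upper}
For every regular family and every $\sigma_c>0$ there are a continuous function $\varphi$ with $\rho(\varphi)=4\sqrt2\,\sigma_c$, estimators $\hat X^{(n)}$ based on $Y_0^{n-1}$, and a constant $C$ such that
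\begin{equation}\label{Eqn:Moment}
\E_\theta\exp\bigl(d_n(\hat X^{(n)},X)\bigr)\le\exp\bigl(C(\log n)^5\bigr)
\end{equation}
for all $\theta\in\Theta$, $\sigma\le\sigma_c$ and $n\ge2$. Under each $\mu_\theta$, the function $\varphi$ determines the orbit at every noise level $\sigma\le\sigma_c$, and $\kappa(\varphi)=2\sigma_c^2$.
\end{theorem}

\begin{remark}[Origin of the constants]
The following heuristic guides both proofs. Resampling a few hidden symbols changes the signal, within distance $N$, by a vector of squared norm up to about $4\kappa\log N$. The noise favors the modified orbit with probability about $N^{-4\kappa/(8\sigma^2)}$, and there are about $N$ places to try. These effects balance at $\kappa=2\sigma^2$. The constant $4\sqrt2$ then comes from the sharp inequality $\kappa\le\rho^2/16$ of Lemma \ref{Lemma:Hardy}. The obvious bound $w_n\le\var_n(\varphi)/2$ would give only $\kappa\le\rho^2/4$.
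\end{remark}

\begin{remark}[Amplitude]
We place no constraint on the size of $\varphi$, and the function in Theorem \ref{Thm:Upper} contains a large multiple of the coordinate $x_0$. Adding a locally constant function changes neither $\rho$ nor $\kappa$. By Theorem \ref{Thm:Lower}, no such term makes up for insufficient roughness, however large it is.
\end{remark}

\begin{remark}[The initial condition]
Exact recovery of a symbol needs observations on both sides of it. Proposition \ref{Prop:Forward} shows that $Y_0,Y_1,\dots$ never determine $X_0$, for any $\varphi\in L^2(\mu)$.
\end{remark}

\section{Applications}

\subsection{A phase transition for the full posterior}

Let $V$ be the rate function of \cite{MMN}. By Theorem 1 of that paper, applied to a one-point parameter space, $V(\theta)$ is the almost sure limit
\begin{equation}\label{Eqn:V}
V(\theta)=\lim_n-\frac1n\log\int\exp\Bigl(-\frac1{2\sigma^2}\sum_{k=0}^{n-1}\bigl(Y_k-\varphi(S^kx)\bigr)^2\Bigr)\,d\mu_\theta(x).
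\end{equation}
We write $h(\mu)$ for the Kolmogorov--Sinai entropy of $\mu$.

\begin{theorem}\label{Thm:Posterior}
Let $\varphi$ and $\sigma_c$ be as in Theorem \ref{Thm:Upper}. Suppose that the data are generated by any $\theta^*\in\Theta$ at noise level $\sigma$.
\begin{enumerate}
\item[(a)] If $\sigma\le\sigma_c$, then $V(\theta^*)=\frac12+h(\mu_{\theta^*})$, and for every $\epsilon>0$,
\begin{equation*}
\lim_nP_n\bigl(\{(\theta,x):d_n(x,X)>\epsilon n\}\mid Y\bigr)=0\qquad\PP_{\theta^*}\text{-a.s.}
\end{equation*}
\item[(b)] If $\sigma>\sigma_c$, then $V(\theta^*)<\frac12+h(\mu_{\theta^*})$, and
\begin{equation*}
\inf_n\frac1n\,\E_{\theta^*}\int d_n(x,X)\,dP_n(\theta,x\mid Y)>0 .
\end{equation*}
\end{enumerate}
In particular, $V(\theta^*)$ is not a real-analytic function of $\sigma$ at $\sigma_c$.
\end{theorem}

\subsection{Axiom A systems}

Consider the equilibrium state of a H\"older potential on an infinite mixing basic set of an Axiom A diffeomorphism. The coding by a Markov partition is H\"older continuous and is an isomorphism of measure-preserving systems \cite{Bowen}. A function with modulus of continuity $o(|\log\delta|^{-1/2})$ therefore lifts to a function with $\rho=0$. By Theorem \ref{Thm:Lower}, it does not determine the orbit at any noise level.

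\subsection{Zero-error codes}\label{Sect:Codes}

For bounded $\varphi$, let the coding radius $R_\varphi(x)\in[0,\infty]$ be the least $n$ such that $\varphi$ is almost everywhere constant on the atom of $\cF_n$ containing $x$. Then $w_n^2\le\|\varphi\|_\infty^2\,\mu(R_\varphi>n)$. If $\varphi$ determines the orbit at noise level $\sigma$, Theorem \ref{Thm:Lower} gives
\begin{equation*}
\liminf_N\frac{\E\min(R_\varphi,N)}{\log N}\ge\frac{2\sigma^2}{\|\varphi\|_\infty^2}.
\end{equation*}

\section{Connections to previous work}

The study of perfect filtering for stationary signals goes back to Furstenberg \cite{Furstenberg}, whose disjointness theory covers signals of zero entropy. For hyperbolic systems, Lalley \cite{Lalley} and Lalley and Nobel \cite{LalleyNobel} showed that small bounded noise can be removed, while Gaussian noise, among others, cannot. Their negative results compare two orbits whose signals differ by a summable sequence, which in our setting corresponds to $\sum_n\var_n(\varphi)<\infty$. For Gaussian noise, Kakutani's dichotomy extends this argument to square-summable differences. It also shows that the argument stops there, since the two observation laws are otherwise mutually singular. Theorem \ref{Thm:Lower} goes beyond this range by comparing the true orbit with many competitors at once.

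On the positive side, Gray, Ornstein and Dobrushin \cite{GOD} and Kieffer \cite{KiefferZero} constructed stationary codes that transmit a source over a finite-alphabet channel with zero error, at any entropy below capacity. Applied to a quantized Gaussian channel, these theorems already give \emph{measurable} functions that determine the orbit. They give no modulus of continuity. Conversely, we make no attempt to approach capacity. Kieffer \cite{KiefferTime} also showed that perfect transmission over a discrete memoryless channel requires infinite expected coding time. Section \ref{Sect:Codes} gives a quantitative statement of that kind for the Gaussian channel.

Lev, Peled and Peres \cite{LPP} study almost sure recovery in Gaussian noise from general classes of signals, and they find several critical phenomena. For the problem of recovering an unknown rotation from noisy Fourier coefficients, their Theorem 1.3 compares accumulated energy with $\log N$, as $\kappa$ does. It has different constants for the positive and negative statements. The unknown there is one point of the circle, whereas here it is an orbit of positive entropy and we optimize over all observation functions.

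Several ideas in the proofs are borrowed. Random tree codes and the Bhattacharyya union bound are classical \cite{Gallager}; see \cite{Sahai} for a Gaussian code with infinite memory. The competition between logarithmic energy and the entropy of positions is familiar from the Ising chain with inverse-square interaction \cite{FS}. Comparison with a field on a tree is a standard use of Kahane's inequality \cite{Kahane,RV}, and our choice of scale uses the covering argument behind Pliss's lemma \cite{Pliss}.

\section{Technical preliminaries}

The letters $C$ and $c$ denote positive constants that may change from line to line. Intervals of indices are intervals of integers.

\subsection{Gibbs measures}

For a finite interval $B$, write $\mu(x\mid X_{B^c})$ for the conditional probability that $X=x$, given the coordinates of $X$ outside $B$.

\begin{lemma}\label{Lemma:Gibbs}
The following hold, with constants that are uniform over a regular family.
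\begin{enumerate}
\item[(a)] If $E_1,\dots,E_m$ depend on the coordinates in pairwise disjoint finite intervals, then $\mu(\bigcap_iE_i)\le\prod_iK^3\mu(E_i)$.
\item[(b)] For each $L$ there is $c_L>0$ with the following property. Almost surely, if $x,x'\in\cX$ agree with $X$ outside $B$ and agree with each other outside an interval of length $L$, then $\mu(x'\mid X_{B^c})\ge c_L\,\mu(x\mid X_{B^c})$.
\item[(c)] Almost surely, $\max_x\mu(x\mid X_{B^c})\le C/|B|$.
\item[(d)] Every cylinder of length $n$ has measure at most $Ce^{-cn}$. In particular, $h(\mu)>0$.
\end{enumerate}
\end{lemma}

\begin{proof}
By (\ref{Eqn:Gibbs}), $\mu([uv])\le K^3\mu([u])\mu([v])$ for all words $u,v$. Summing over words and using induction on $m$ gives (a).

For $x,x'$ as in (b), H\"older continuity bounds $\sum_{k\in\Z}|f_\theta(S^kx)-f_\theta(S^kx')|$ in terms of $L$. Hence $\mu([(x')_{-m}^m])\ge c_L\mu([x_{-m}^m])$ for all $m$, and (b) follows by martingale convergence.

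Since $\cX$ is a mixing SFT using at least two letters, there is $L_0$ such that any point can be changed to a different point of $\cX$ inside any prescribed interval of length $L_0$. Thus each $x$ that agrees with $X$ outside $B$ has $\lfloor|B|/L_0\rfloor$ distinct competitors, each at least $c_{L_0}$ times as likely as $x$. This proves (c). By (c), cylinders of some fixed length have measure at most $K^{-3}/2$, so (d) follows from (a).
\end{proof}

\subsection{Information in Gaussian noise}

Suppose that $U=g(X)+\tau\xi\in\R^n$, where $\xi$ is a standard Gaussian vector independent of $(X,Z)$. For any function $g'$ we have the standard bound
\begin{equation}\label{Eqn:Info}
I(X;U\mid Z)\le\frac{\E\|g(X)-g'(Z)\|^2}{2\tau^2}.
\end{equation}
Indeed, the right side is the expected relative entropy of $N(g(X),\tau^2I)$ with respect to $N(g'(Z),\tau^2I)$. The left side is the minimum of this expectation over all reference laws depending only on $Z$.

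\begin{lemma}\label{Lemma:Rate}
For $\varphi\in L^2(\mu)$,
\begin{align*}
\lim_n\frac1nH(X_0^{n-1}\mid Y_0^{n-1})&=h(X\mid Y),\\
\lim_n\frac1nI(X;Y_0^{n-1})&=h(\mu)-h(X\mid Y).
\end{align*}
\end{lemma}

\begin{proof}
The lower bound in the first identity is immediate. Cutting $[0,n)$ into blocks of length $m$ shows that the upper limit is at most $m^{-1}H(X_0^{m-1}\mid Y_{-l}^l)$ for all $l$ and $m$. Let $l\to\infty$ and then $m\to\infty$. The second identity follows from the first and the chain rule, because (\ref{Eqn:Info}) gives
$I(X;Y_0^{n-1}\mid X_0^{n-1})\le\sigma^{-2}\sum_{k=1}^nw_k^2=o(n)$.
\end{proof}

\subsection{Kahane's inequality}

We use the following comparison theorem \cite{Kahane}; see also \cite[Theorem 2.1]{RV}.

\begin{theorem*}[Kahane]
Let $(\zeta_t)$ and $(\zeta'_t)$ be finite centered Gaussian vectors with $\E\zeta_t\zeta_{t'}\le\E\zeta'_t\zeta'_{t'}$ for all $t,t'$. If $F:[0,\infty)\to\R$ is concave and has at most polynomial growth, then
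\begin{equation*}
\E F\Bigl(\sum_te^{\zeta_t-\Var(\zeta_t)/2}\Bigr)\ge\E F\Bigl(\sum_te^{\zeta'_t-\Var(\zeta'_t)/2}\Bigr).
\end{equation*}
\end{theorem*}

\subsection{Comparing the two notions of roughness}

\begin{lemma}\label{Lemma:Hardy}
Every continuous $\varphi$ satisfies $\kappa(\varphi)\le\rho(\varphi)^2/16$.
\end{lemma}

\begin{proof}
Let $a>\rho(\varphi)$, and choose $n_0\geq 1$ so that $\var_n(\varphi)\le a/\sqrt n$ for $n\ge n_0$. To each atom of $\cF_n$, $n\ge n_0$, assign a closed real interval of length exactly $a/\sqrt n$ that contains the values of $\varphi$ on that atom. By induction on $n$, we may choose each interval inside the interval of the parent atom. The midpoints define $\cF_n$-measurable functions $m_n$ with
\begin{equation*}
|\varphi-m_n|\le\frac a{2\sqrt n},\qquad|m_{n+1}-m_n|\le\delta_n:=\frac a2\Bigl(\frac1{\sqrt n}-\frac1{\sqrt{n+1}}\Bigr).
\end{equation*}
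Let $z_n=\|\varphi_n-m_n\|_2$ and $Q_n=n(z_n^2+w_n^2)$. Then $Q_n=n\|\varphi-m_n\|_2^2\le a^2/4$. By orthogonality of martingale increments,
\begin{align*}
z_n^2+w_n^2-w_{n+1}^2=\|\varphi_{n+1}-m_n\|_2^2&\le(z_{n+1}+\delta_n)^2\\
&\le\Bigl(1+\frac1n\Bigr)z_{n+1}^2+(1+n)\delta_n^2 .
\end{align*}
Multiplying by $n$ and rearranging gives
\begin{equation*}
w_{n+1}^2\le Q_{n+1}-Q_n+\frac{a^2}4\bigl(\sqrt{n+1}-\sqrt n\bigr)^2\le Q_{n+1}-Q_n+\frac{a^2}{16n}.
\end{equation*}
Hence $\sum_{n\le N}w_n^2\le(a^2/16)\log N+O(1)$.
\end{proof}

\section{Positive fiber entropy below the threshold}

In this section we prove Theorem \ref{Thm:Lower}. Dividing $\varphi$ by $\sigma$, we assume that $\sigma=1$. For suitable large $N$, we show that the dependence of $\varphi$ on coordinates beyond distance $N$ supplies a bounded amount of information per block of length $N$. We then show that the rest of $\varphi$ leaves entropy of order $\log N$ in each block.

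\subsection{Reduction to one block}

\begin{lemma}\label{Lemma:Block}
Let $0<\tau<1$, $l\ge0$ and $B=[0,N)$. Put $Y'_k=\varphi_l(S^kX)+\tau\xi'_k$, where $\xi'$ is standard Gaussian noise independent of $X$. Then
\begin{equation*}
h(X\mid Y)\ge\frac1NH(X_B\mid X_{B^c},Y')-\frac{w_l^2}{2(1-\tau^2)}.
\end{equation*}
\end{lemma}

\begin{proof}
With a further independent noise sequence, let $Y''_k=(\varphi-\varphi_l)(S^kX)+\sqrt{1-\tau^2}\,\xi''_k$. We may take $Y=Y'+Y''$. By (\ref{Eqn:Info}) with $g'=0$,
\begin{align*}
H(X_0^{n-1}\mid Y_0^{n-1})&\ge H\bigl(X_0^{n-1}\mid(Y')_0^{n-1},(Y'')_0^{n-1}\bigr)\\
&\ge H\bigl(X_0^{n-1}\mid(Y')_0^{n-1}\bigr)-\frac{nw_l^2}{2(1-\tau^2)}.
\end{align*}
If $N$ divides $n$, the chain rule and stationarity show that the last entropy is at least $(n/N)H(X_B\mid X_{B^c},Y')$. Now apply Lemma \ref{Lemma:Rate}.
\end{proof}

\subsection{An estimate on a tree}

Let $\cT=\{0,\dots,q-1\}^m$. For distinct $t=(i_1,\dots,i_m)$ and $t'$ in $\cT$, let $j(t,t')$ be the largest index at which they differ, and set $j(t,t)=0$. Let $\gamma_q$ be the expected maximum of $q$ independent standard Gaussian variables. Recall that $\gamma_q\sim\sqrt{2\log q}$.

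\begin{lemma}\label{Lemma:Tree}
Let $G\subset\cT$ and $v,v_0,c>0$. Suppose that $(u_t)_{t\in G}$ are vectors in a Euclidean space such that $\langle u_t,u_{t'}\rangle\le v(m-j(t,t'))+v_0$ for all $t,t'\in G$. If $\xi$ is a standard Gaussian vector, then
\begin{equation*}
\E\log\Bigl(1+c\sum_{t\in G}e^{\langle u_t,\xi\rangle-\|u_t\|^2/2}\Bigr)\ge\frac{|G|}{q^m}\Bigl(m\gamma_q\sqrt v-\frac{mv+v_0}2+\log c\Bigr).
\end{equation*}
\end{lemma}

\begin{proof}
Take independent centered Gaussian variables $g_0$, of variance $v_0$, and $g_j(i_j,\dots,i_m)$, of variance $v$. The field $\zeta_t=g_0+\sum_{j=1}^mg_j(i_j,\dots,i_m)$ has covariance $v(m-j(t,t'))+v_0$. By Kahane's inequality, the left side is at least
\begin{equation}\label{Eqn:TreeField}
\E\log\Bigl(1+c\sum_{t\in G}e^{\zeta_t-(mv+v_0)/2}\Bigr).
\end{equation}
Define $T\in\cT$ by choosing $i_m,i_{m-1},\dots,i_1$ in turn, each time maximizing $g_j$. At each step the maximizing index is uniform and independent of the maximum and of all earlier steps. Thus $T$ is uniform and independent of $\zeta_T$, and $\E\zeta_T=m\gamma_q\sqrt v$. The logarithm in (\ref{Eqn:TreeField}) is at least $\mathbf 1_{\{T\in G\}}(\zeta_T-(mv+v_0)/2+\log c)$. Taking expectations finishes the proof.
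\end{proof}

\subsection{Proof of Theorem \ref{Thm:Lower}}

By Lemma \ref{Lemma:Hardy}, it suffices to treat the case $\kappa(\varphi)<2$.

\smallskip\noindent\emph{Step 1: constants.}
Fix $4\kappa(\varphi)<s_0<s_1<s<8$, and put
\begin{equation*}
\tau^2=s_1/s,\qquad\eta=(1-s_0/s_1)/4 .
\end{equation*}
Since $s<8$, we have $\sqrt{2s}>s/2$. Choose $\epsilon\in(0,1)$ so that $\epsilon'=13\epsilon/\tau^2$ satisfies $\sqrt{2s}>(s+\epsilon')/2$. Choose $L$ so that the bound in Lemma \ref{Lemma:Gibbs}(c) is at most $\eta/4$ when $|B|=L$. Next choose an even integer $p\ge\max(8,L)$ with $128/(p\eta\epsilon^2)\le\eta/8$. Finally, writing $b=pq$ and $\Lambda=\log b$, choose $q$ so large that
\begin{equation*}
\delta:=\gamma_q\sqrt{s\Lambda}-(s+\epsilon')\Lambda/2>0 .
\end{equation*}

\smallskip\noindent\emph{Step 2: competitors.}
For $t\in\Z$, obtain $X^t$ from $X$ by resampling the coordinates in $J_t=[t,t+L)$ from their conditional law given the others. The resampling is independent of all noise variables. The points $X$ and $X^t$ are conditionally independent and identically distributed given $X_{J_t^c}$. Consequently, if $g,g'\in L^2(\mu)$ and $g'$ does not depend on the coordinates in $J_t$, then
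\begin{equation}\label{Eqn:Resample}
\E\bigl(g(X^t)-g(X)\bigr)^2=2\,\E\Var\bigl(g(X)\mid X_{J_t^c}\bigr)\le2\|g-g'\|_2^2 .
\end{equation}
Let $\Delta^t_k=\varphi(S^kX^t)-\varphi(S^kX)$, and define the nonincreasing function $W(n)=2w^2_{\max(n-L,0)}$. By (\ref{Eqn:Resample}),
\begin{equation}\label{Eqn:W}
\E(\Delta_k^t)^2\le W(|k-t|).
\end{equation}

\smallskip\noindent\emph{Step 3: choice of scale.}
The lower limit defining $\kappa$ is unchanged if $N$ is restricted to powers of $b$. Hence there are arbitrarily large $M$ such that
\begin{equation}\label{Eqn:Total}
\sum_{|k|<b^M}W(|k|)\le s_0M\Lambda .
\end{equation}
Let $e_j(t)$ be the sum of $(\Delta^t_k)^2$ over $b^{j-1}\le|k-t|<b^j$, with the term $k=t$ included in $e_1(t)$. Call $m$ \emph{admissible for $t$} if
\begin{equation*}
\sum_{i=j}^me_i(t)\le s_1(m-j+1)\Lambda\qquad\text{for all }1\le j\le m .
\end{equation*}
By stationarity, the probability $\alpha_m$ of this event does not depend on $t$.

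Take the largest inadmissible $m\le M$ together with an interval $[j,m]$ that violates the inequality, and repeat below $j$. This covers the inadmissible indices by disjoint intervals of total length at most $\sum_{i\le M}e_i(t)/(s_1\Lambda)$. By (\ref{Eqn:W}) and (\ref{Eqn:Total}), it follows that $\sum_{m\le M}\alpha_m\ge4\eta M$. So $\alpha_m\ge\eta$ for at least $3\eta M$ indices $m\le M$.

Monotonicity of $W$ gives $\sum_{m=1}^Mb^mW(b^m)\le2\sum_{1\le n<b^M}W(n)\le8M\Lambda$. Thus $b^mW(b^m)>8\Lambda/\eta$ for at most $\eta M$ indices. After discarding these and the indices $m\le\eta M$, at least one index remains. We conclude that there are arbitrarily large $m$ for which, with $N=b^m$,
\begin{equation}\label{Eqn:Scale}
\alpha_m\ge\eta,\qquad NW(N)\le\frac{8\Lambda}\eta,\qquad\sum_{|k|<N}W(|k|)\le\frac{8m\Lambda}\eta .
\end{equation}

Fix such an $m$, and from now on set $\Delta^t_k=0$ for $|k-t|\ge N$. Let
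\begin{equation*}
\tilde\Delta^t_k=\varphi_{N-L}(S^kX^t)-\varphi_{N-L}(S^kX),
\end{equation*}
which also vanishes for $|k-t|\ge N$. By (\ref{Eqn:Resample}) with $g'=0$,
\begin{equation}\label{Eqn:Trunc}
\E\|\Delta^t-\tilde\Delta^t\|^2\le2NW(N)\le16\Lambda/\eta .
\end{equation}

\smallskip\noindent\emph{Step 4: a sparse set of sites.}
Identify $(i_1,\dots,i_m)\in\cT$ with the integer $t=\sum_ji_jpb^{j-1}$. These integers are distinct multiples of $p$ in $B=[0,N)$, so the intervals $J_t$, $t\in\cT$, are disjoint subsets of $B$. Let
\begin{equation*}
D=\bigcup_{j=1}^m\ \bigcup_{1\le|i|<q}\bigl\{k:|k-ipb^{j-1}|<2b^{j-1}\bigr\}.
\end{equation*}
If $j=j(t,t')\ge1$, then $|t'-t-ipb^{j-1}|<b^{j-1}$ for some $1\le|i|<q$. Therefore
\begin{equation}\label{Eqn:Ball}
\{k:|k-t'|<b^{j-1}\}\subset t+D .
\end{equation}

For $i>0$, the piece of $D$ indexed by $(i,j)$ has at most $4b^{j-1}$ points. It lies to the right of the interval $((i-\frac12)pb^{j-1},(ip-2)b^{j-1}]$, which has at least $pb^{j-1}/4$ points. The latter intervals are pairwise disjoint subsets of $(0,N)$. By monotonicity of $W$ and symmetry of $D$,
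\begin{equation}\label{Eqn:D}
\sum_{k\in D}W(|k|)\le\frac{16}p\sum_{|k|<N}W(|k|)\le\frac{128m\Lambda}{p\eta}.
\end{equation}

Let $G$ be the random set of $t\in\cT$ such that $m$ is admissible for $t$, $X^t\ne X$, and
\begin{equation}\label{Eqn:Good}
\sum_{k\in t+D}(\Delta_k^t)^2+\|\Delta^t-\tilde\Delta^t\|^2\le\epsilon^2m\Lambda .
\end{equation}
By (\ref{Eqn:W}), (\ref{Eqn:Trunc}), (\ref{Eqn:D}) and Markov's inequality, (\ref{Eqn:Good}) fails with probability at most $\eta/8+16/(\eta\epsilon^2m)$. Also $\PP(X^t=X)\le\eta/4$. So for large $m$ we have $\PP(t\in G)\ge\eta/2$ for every $t\in\cT$.

Let $t,t'\in G$ and $j=j(t,t')$. Admissibility gives $\|\Delta^t\|^2\le s_1m\Lambda\le8m\Lambda$, and likewise for $t'$. Suppose that $t\ne t'$. The indices at distance at least $b^{j-1}$ from both $t$ and $t'$ contribute at most $s_1(m-j+1)\Lambda$ to $\langle\Delta^t,\Delta^{t'}\rangle$, by admissibility and Cauchy--Schwarz. By (\ref{Eqn:Ball}) and (\ref{Eqn:Good}), applied to both $t$ and $t'$, the other indices contribute at most $2\sqrt8\,\epsilon m\Lambda$. Replacing $\Delta$ by $\tilde\Delta$ adds at most $(2\sqrt8\,\epsilon+\epsilon^2)m\Lambda$, also when $t=t'$. Since $4\sqrt8+1<13$, the vectors $u_t=\tilde\Delta^t/\tau$ satisfy
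\begin{equation}\label{Eqn:Cov}
\langle u_t,u_{t'}\rangle\le s\Lambda\bigl(m-j(t,t')\bigr)+(s+\epsilon'm)\Lambda\qquad\text{for all }t,t'\in G .
\end{equation}

\smallskip\noindent\emph{Step 5: entropy of a block.}
Let $Y'$ be as in Lemma \ref{Lemma:Block}, with $l=N-L$. Only finitely many $Y'_k$ depend on $X_B$, so the law of $X$ given $(X_{B^c},Y')$ is given by Bayes' formula. By Lemma \ref{Lemma:Gibbs}(b), the mass it gives to $X^t$ is at least $c_Le^{\langle u_t,\xi'\rangle-\|u_t\|^2/2}$ times the mass it gives to $X$. The points $X^t$, $t\in G$, are distinct from each other and from $X$. Hence
\begin{equation*}
H(X_B\mid X_{B^c},Y')\ge\E\log\Bigl(1+c_L\sum_{t\in G}e^{\langle u_t,\xi'\rangle-\|u_t\|^2/2}\Bigr).
\end{equation*}
The set $G$ and the vectors $u_t$ are independent of $\xi'$. We condition on them and apply Lemma \ref{Lemma:Tree}, using (\ref{Eqn:Cov}). Since $\E|G|\ge\eta q^m/2$, the right side is at least $\frac\eta2(\delta m-4\Lambda+\log c_L)$ for large $m$. Lemma \ref{Lemma:Block} and (\ref{Eqn:Scale}) now give
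\begin{equation*}
N\,h(X\mid Y)\ge\frac\eta2\bigl(\delta m-4\Lambda+\log c_L\bigr)-\frac{2\Lambda}{\eta(1-\tau^2)}.
\end{equation*}
The constants were fixed before $m$, so the right side is positive for large $m$.

Finally, $H(X_0\mid Y)\ge h(X\mid Y)>0$. Thus the best guess of $X_0$ from $Y$ is wrong with some probability $c>0$. By stationarity, each coordinate of any estimator is wrong with probability at least $c$. \qed

\section{Recovery at the threshold}

In this section we prove Theorem \ref{Thm:Upper}. By scaling we assume that $\sigma_c=1$. The constants $C$ and $c$ do not depend on $\theta$, $\sigma$, $n$, or the amplitude $A$ introduced below.

\subsection{The observation function}

Attach independent random signs $\omega(u)\in\{-1,1\}$ to the words $u\in\cA^{2n+1}$, $n\ge1$, with $\E\,\omega(u)=\sqrt{(n-1)/n}$. For $x\in\cA^\Z$ and $0\le R\le\infty$, define
\begin{equation*}
\omega_n(x)=\prod_{i=1}^n\omega(x_{-i}^i),\qquad\psi_R(x)=\sum_{1\le n\le R}\frac{a_n\,\omega_n(x)}{n^{3/2}},
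\end{equation*}
where $a_n=(2+6/\log(n+1))^{1/2}$. Our observation function is
\begin{equation*}
\varphi(x)=Ax_0+\psi_\infty(x),
\end{equation*}
for a typical choice of signs and a large constant $A$. For every choice of signs, $\var_n(\varphi)\le2\sum_{i\ge n}a_ii^{-3/2}$, so that
\begin{equation}\label{Eqn:Rough}
\rho(\varphi)\le4\sqrt2 .
\end{equation}
Similarly, if $R\le R'$ and $x_k=x'_k$ for $|k|<d$, then
\begin{equation}\label{Eqn:Sup}
|\psi_{R'}(x)-\psi_R(x)|\le\frac C{\sqrt{1+R}},\qquad|\psi_R(x)-\psi_R(x')|\le\frac C{\sqrt{1+d}}.
\end{equation}

\begin{lemma}\label{Lemma:Second}
Suppose that $d=\min\{|k|:x_k\ne x'_k\}\ge1$ and $2d\le R<\infty$. Then, averaging over the signs,
\begin{equation*}
\E\bigl(\psi_R(x)-\psi_R(x')\bigr)^2\ge2a_R^2\Bigl(\frac1d-\frac3{\sqrt{dR}}\Bigr).
\end{equation*}
\end{lemma}

\begin{proof}
The terms with $n<d$ cancel. For $n,l\ge d$,
\begin{equation*}
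\E\,\omega_n(x)\omega_l(x)=\frac{\min(n,l)}{\sqrt{nl}},\qquad\E\,\omega_n(x)\omega_l(x')=\frac{d-1}{\sqrt{nl}}.
\end{equation*}
The expectation in the lemma is therefore
\begin{align*}
2\sum_{n,l=d}^Ra_na_l\frac{\min(n,l)-d+1}{n^2l^2}&=2\sum_{i=d}^R\Bigl(\sum_{n=i}^R\frac{a_n}{n^2}\Bigr)^2\\
&\ge2a_R^2\sum_{i=d}^R\Bigl(\frac1i-\frac1{R+1}\Bigr)^2 .
\end{align*}
The sequence $(1/i)_{i\ge d}$ has $\ell^2$ norm at least $d^{-1/2}$. It differs from the sequence $(\max(1/i-1/(R+1),0))_{i\ge d}$ by at most $\sqrt{2/R}$ in norm. So the last sum is at least $(d^{-1/2}-\sqrt{2/R})^2$, which gives the claim.
\end{proof}

\subsection{Separation at one scale}

For $j\ge2$ we write $r=2^j$ and $R=j^4r$. Let $\cB_j$ be the set of $x\in\cX$ for which there are a direction $\pm$ and a sequence $x'\in\cA^\Z$ with the following three properties:
\begin{itemize}
\item $x'_0\ne x_0$, and $x'_{\pm k}=x_{\pm k}$ for $0<k<4r$;
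\item $x$ and $x'$ differ in at most $\sqrt r$ places in $[-2R,2R]$;
\item the signals are poorly separated, in the sense that
\begin{equation}\label{Eqn:Bad}
\sum_{k=r}^{2r-1}\bigl(\psi_R(S^{\pm k}x)-\psi_R(S^{\pm k}x')\bigr)^2<4\log2+\frac9j .
\end{equation}
\end{itemize}
Membership in $\cB_j$ depends only on the coordinates in $[-2R,2R]$.

\begin{lemma}\label{Lemma:Bad}
For almost every choice of signs, $\sup_\theta\mu_\theta(\cB_j)\le\exp(-2^j/j^4)$ for all large $j$.
\end{lemma}

\begin{proof}
Consider the direction $+$; the other is symmetric. Call $x$ \emph{nonrepeating} if the words $x_{k-r+1}^{k+r-1}$, $r\le k<2r$, are distinct. If the words at $k<k'$ coincide, then $x_k^{k'}$ determines the next $r-1$ symbols. By Lemma \ref{Lemma:Gibbs}(a) and (d), the points that fail to be nonrepeating have measure at most $Cr^2e^{-cr}$.

Fix a nonrepeating $x$ and a sequence $x'$ with the first two properties above. The points $S^kx$ and $S^kx'$ first differ at radius $k$. Their common factor $\omega_{k-1}$ disappears on squaring, so the $k$th term of (\ref{Eqn:Bad}) involves only signs of words of radius at least $k$. All these words have the central subword $x_{k-r+1}^{k+r-1}$. Different terms thus involve disjoint sets of signs, and they are independent.

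By (\ref{Eqn:Sup}), each term lies in $[0,C/r]$. By Lemma \ref{Lemma:Second}, the mean of the sum is at least
\begin{equation*}
2a_R^2\Bigl(\log2-\frac3{j^2}\Bigr)=4\log2+\frac{12+o(1)}j .
\end{equation*}
For large $j$, Hoeffding's inequality shows that (\ref{Eqn:Bad}) has probability at most $e^{-cr/j^2}$. There are at most $((4R+1)|\cA|)^{\sqrt r}$ choices for $x'$ on $[-2R,2R]$. A union bound and Fubini's theorem give, for all large $j$ and all $\theta$,
\begin{equation}\label{Eqn:Annealed}
\E\,\mu_\theta(\cB_j)\le e^{-r/j^3}.
\end{equation}

It remains to treat all $\theta$ at once. The functions $f_\theta-\mathcal P(f_\theta)$ are bounded in H\"older norm. Each is determined up to a uniform error $\epsilon$ by its values, rounded to multiples of $\epsilon/4$, at one point of each central cylinder of radius $O(\log(1/\epsilon))$. Taking $\epsilon=j^{-8}$, we obtain a set $\Theta_j\subset\Theta$ with at most $\exp(j^C)$ elements whose functions are uniformly $j^{-8}$-dense in the family. By (\ref{Eqn:Gibbs}),
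\begin{equation*}
\sup_\theta\mu_\theta(\cB_j)\le K^2e^{(4R+1)/j^8}\sum_{\theta\in\Theta_j}\mu_\theta(\cB_j).
\end{equation*}
By (\ref{Eqn:Annealed}), the right side has mean at most $K^2\exp(5r/j^4+j^C-r/j^3)$. Markov's inequality and the Borel--Cantelli lemma complete the proof.
\end{proof}

Fix signs for which Lemma \ref{Lemma:Bad} holds, and fix a large $j_0\ge2$ such that its bound is valid for $j\ge j_0$.

\subsection{Separation from an arbitrary competitor}

Let $n\ge2$. For $x\in\cX$, define $F(x)\in\R^n$ by
\begin{equation*}
F_k(x)=Ax_k+\psi_{\min(k,n-1-k)}(S^kx),\qquad0\le k<n .
\end{equation*}
This vector depends only on $x_0^{n-1}$. For integers $g\ge1$, put
\begin{equation*}
\Gamma(g)=\sum_{j\ge j_0,\ 2^{j+2}\le g}\Bigl(\log2+\frac2j\Bigr).
\end{equation*}
Then $\Gamma(g)\ge\log g+2\log\log(g+1)-C$, and therefore
\begin{equation}\label{Eqn:Summable}
\sum_{g\ge1}e^{-\Gamma(g)}<\infty .
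\end{equation}

\begin{lemma}\label{Lemma:Energy}
Let $A$ be large, and let $E=\{t_1<\dots<t_N\}\subset[0,n)$ be nonempty. There is a function $U_E$ on $\cX$ with $\E_\theta e^{U_E(X)}\le e^{CN}$ such that the following holds. If $x_0^{n-1}$ differs from $X_0^{n-1}$ exactly on $E$, then $\Delta=F(x)-F(X)$ satisfies
\begin{equation*}
\frac{\|\Delta\|^2}8\ge\frac{(A-C)^2}8N+\sum_{i=1}^{N-1}\Gamma(t_{i+1}-t_i)-CN-C(\log n)^5-U_E(X).
\end{equation*}
\end{lemma}

\begin{proof}
By (\ref{Eqn:Sup}), $|\Delta_k|\ge A-C$ for $k\in E$. This gives the first term.

For each $i<N$ and each $j\ge j_0$ with $4r\le t_{i+1}-t_i$, consider the two intervals $t_i+[r,2r)$ and $t_{i+1}-[r,2r)$. We call them \emph{zones} of scale $j$, with \emph{anchors} $t_i$ and $t_{i+1}$ and directions $+$ and $-$, respectively. All zones are disjoint from each other and from $E$. Anchors of zones with the same scale and direction are at least $4r$ apart. Hence an interval of $4R+1$ points contains the anchors of at most $4j^4$ zones of scale $j$.

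The \emph{window} of a zone with scale $j$ and anchor $t$ is $[t-2R,t+2R]$. We discard the zone if
\begin{enumerate}
\item[(i)] its window is not contained in $[0,n)$; or
\item[(ii)] its window contains more than $\sqrt r$ points of $E$; or
\item[(iii)] $S^tX\in\cB_j$.
\end{enumerate}

Let $k$ lie in a retained zone. Then $\min(k,n-1-k)\ge R$. By (\ref{Eqn:Sup}), $\Delta_k$ is within $C/\sqrt R$ of $\psi_R(S^kx)-\psi_R(S^kX)$, and both numbers are at most $C/\sqrt r$ in absolute value. Their sums of squares over the zone thus differ by at most $C/j^2$, which is at most $1/j$ because $j_0$ is large. By the definition of $\cB_j$, the zone contributes at least $\frac12\log2+1/j$ to $\|\Delta\|^2/8$. These amounts, summed over all zones, equal $\sum_i\Gamma(t_{i+1}-t_i)$. Each is at most $1$, so it remains to count the discarded zones.

Rule (i) discards at most $8j^4$ zones at each scale $j\le\log_2n$, hence at most $C(\log n)^5$ in all. Each point of $E$ lies in the windows of at most $4j^4$ zones of scale $j$. So rule (ii) discards at most $\sum_j4j^42^{-j/2}N\le CN$ zones. Let $U_E(X)$ be the number of zones satisfying (iii), which depends only on $E$ and $X$.

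To bound its exponential moment, list the zones of scale $j$ and a given direction from left to right, and group them by their rank modulo $2j^4$. This divides the zones of scale $j$ into $4j^4$ classes, and the windows within each class are disjoint. Suppose that a class has $l$ zones, of which $U$ satisfy (iii). Expanding the product over these zones and using Lemma \ref{Lemma:Gibbs}(a), we get
\begin{equation*}
\E_\theta\,e^{4j^6U}\le\bigl(1+K^3e^{4j^6}\mu_\theta(\cB_j)\bigr)^l .
\end{equation*}
Since $\sum_{j\ge2}4j^4/(4j^6)<1$, we may apply H\"older's inequality with exponent $4j^6$ for each class of scale $j$. There are at most $2N$ zones of each scale, so Lemma \ref{Lemma:Bad} yields
\begin{equation*}
\log\E_\theta\,e^{U_E(X)}\le2NK^3\sum_{j\ge j_0}\exp\bigl(4j^6-2^j/j^4\bigr)\le CN.\qedhere
\end{equation*}
\end{proof}

\subsection{Proof of Theorem \ref{Thm:Upper}}

Let $\hat X^{(n)}$ be a word of $\cX$ of length $n$ that minimizes $\|Y_0^{n-1}-F(\cdot)\|$. By (\ref{Eqn:Sup}), we can write $Y_0^{n-1}=F(X)+\beta+\sigma\xi$, where $\beta$ is a function of $X$ with $|\beta_k|\le C$ and $\|\beta\|^2\le C\log n$.

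Let $x$, $E$, $N$ and $\Delta$ be as in Lemma \ref{Lemma:Energy}. If $\hat X^{(n)}=x_0^{n-1}$, then $\|\Delta\|^2\le2\langle\Delta,\beta+\sigma\xi\rangle$. As $\sigma\le1$,
\begin{align*}
\PP_\theta\bigl(\hat X^{(n)}=x_0^{n-1}\mid X\bigr)&\le\E_\theta\Bigl[\exp\Bigl(\tfrac12\langle\Delta,\beta+\sigma\xi\rangle-\tfrac14\|\Delta\|^2\Bigr)\Bigm|X\Bigr]\\
&\le\exp\Bigl(\tfrac12\langle\Delta,\beta\rangle-\tfrac18\|\Delta\|^2\Bigr).
\end{align*}
Write $\Delta_k=A(x_k-X_k)+\Delta'_k$. By (\ref{Eqn:Sup}), $|\Delta'_k|\le C(1+\dist(k,E))^{-1/2}$, and so $\|\Delta'\|^2\le CN\log n$. It follows that
\begin{equation*}
|\langle\Delta,\beta\rangle|\le CAN+C\sqrt N\log n\le C(1+A)N+C(\log n)^2 .
\end{equation*}

At most $|\cA|^N$ words have error set $E$, and $E$ is specified by $t_1$ and its $N-1$ gaps. Summing over words, taking expectations and using Lemma \ref{Lemma:Energy}, we find that $\E_\theta\exp(d_n(\hat X^{(n)},X))$ is at most
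\begin{equation*}
1+n\,e^{C(\log n)^5}\sum_{N\ge1}\Bigl(e^{C(1+A)-(A-C)^2/8}\Bigr)^N\Bigl(\sum_{g\ge1}e^{-\Gamma(g)}\Bigr)^{N-1}.
\end{equation*}
By (\ref{Eqn:Summable}), the series converges once $A$ is large enough. This proves (\ref{Eqn:Moment}).

Jensen's inequality gives $\E_\theta\,d_n(\hat X^{(n)},X)\le C(\log n)^5$. The least probability of error in guessing $X_k$ from $Y$ does not depend on $k$, so it is at most $C(\log n)^5/n$ for all $n\ge 2$. It is therefore zero, and $\varphi$ determines the orbit. Theorem \ref{Thm:Lower} with $\sigma=1$, Lemma \ref{Lemma:Hardy} and (\ref{Eqn:Rough}) now give $2\le\kappa(\varphi)\le\rho(\varphi)^2/16\le2$. Hence $\kappa(\varphi)=2$ and $\rho(\varphi)=4\sqrt2$. \qed

\section{Convergence of the full posterior}

\begin{proof}[Proof of Theorem \ref{Thm:Posterior}]
Let $p(y\mid x)$ be the density of $Y_0^{n-1}$ given $X=x$. Put $p_\theta=\int p(\cdot\mid x)\,d\mu_\theta(x)$ and $\bar p=\int p_\theta\,d\pi_0(\theta)$.

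We first compute the rate function. The integral in (\ref{Eqn:V}) equals $(2\pi\sigma^2)^{n/2}p_\theta(Y_0^{n-1})$. For $\theta=\theta^*$, the $n$th term of (\ref{Eqn:V}) therefore has mean $\frac12+n^{-1}I(X;Y_0^{n-1})$. These terms are nonnegative and are dominated by the ergodic averages of $(|Y_k|+\|\varphi\|_\infty)^2/(2\sigma^2)$, so they are uniformly integrable. By Lemma \ref{Lemma:Rate},
\begin{equation*}
V(\theta^*)=\tfrac12+h(\mu_{\theta^*})-h(X\mid Y).
\end{equation*}
The statements about $V$ now follow from Theorems \ref{Thm:Lower} and \ref{Thm:Upper}. The rest of (b) follows from Theorem \ref{Thm:Lower}, because a draw from the posterior is a randomized estimator.

For the concentration in (a), fix $\epsilon>0$ and let $\chi_n(y)$ be the posterior probability of the set where $d_n(x,\hat X^{(n)}(y))>\epsilon n$. Since $P_n$ is the Bayesian posterior for our model, (\ref{Eqn:Moment}) gives
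\begin{equation*}
\int\chi_n\,\bar p\,dy=\int\PP_\theta\bigl(d_n(X,\hat X^{(n)})>\epsilon n\bigr)\,d\pi_0(\theta)\le e^{-\epsilon n+o(n)}.
\end{equation*}
Let $\Omega_n=\{y\in\R^n:\|y\|\le(\|\varphi\|_\infty+2\sigma)\sqrt n\}$. If $x$ and $x'$ agree on $[0,n)$, their signals on that interval differ by $O(\sqrt{\log n})$ in Euclidean norm. Hence $p(y\mid x)\le e^{o(n)}p(y\mid x')$, uniformly for $y\in\Omega_n$. By (\ref{Eqn:Gibbs}), all $\theta$ in some neighborhood of $\theta^*$ satisfy $\mu_{\theta^*}([u])\le K^2e^{\epsilon n/2}\mu_\theta([u])$ for all $n$ and all words $u$ of length $n$. This neighborhood has positive prior mass, so $p_{\theta^*}\le e^{\epsilon n/2+o(n)}\bar p$ on $\Omega_n$.

It follows that $\sum_n\int_{\Omega_n}\chi_n\,p_{\theta^*}\,dy<\infty$. Almost surely $Y_0^{n-1}\in\Omega_n$ for all large $n$, and so $\chi_n(Y_0^{n-1})\to0$. By (\ref{Eqn:Moment}) and the Borel--Cantelli lemma, almost surely $d_n(\hat X^{(n)},X)\le\epsilon n$ for all large $n$. The triangle inequality gives (a) with $2\epsilon$ in place of $\epsilon$.
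\end{proof}

\section{Additional results}

We end by showing that no amount of roughness allows the initial symbol to be recovered from forward observations.

\begin{proposition}\label{Prop:Forward}
For every $\varphi\in L^2(\mu)$ and $\sigma>0$, the symbol $X_0$ is not almost surely equal to a measurable function of $(Y_k)_{k\ge0}$.
\end{proposition}

\begin{proof}
Suppose that it is, and let $m\ge1$. The law of $(X,(Y_k)_{k\ge0})$ is equivalent to the law obtained by replacing $Y_0^{m-1}$ with a Gaussian vector independent of everything else. By Fubini's theorem, $X_0$ is then a function of $(Y_k)_{k\ge m}$. Since $m$ is arbitrary, stationarity shows that all of $X$ is a function of $(Y_k)_{k\ge1}$. In particular, $h(X\mid Y)=0$. By (\ref{Eqn:Info}) and martingale convergence,
\begin{equation*}
I(X;Y_0\mid Y_1^m)\le\frac{\E\Var(\varphi(X)\mid Y_1^m)}{2\sigma^2}\longrightarrow0 .
\end{equation*}
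The chain rule and stationarity give $I(X;Y_0^{n-1})=\sum_{m=0}^{n-1}I(X;Y_0\mid Y_1^m)=o(n)$. Lemma \ref{Lemma:Rate} then yields $h(\mu)=0$, which contradicts Lemma \ref{Lemma:Gibbs}(d).
\end{proof}

\end{document}
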